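# The Number of Trellis States Needed to Approach the Capacity Region of the BPSK Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with binary phase-shift keying (BPSK) inputs and positive gains. Its capacity region is a union of rectangles, one for each pair of independent input processes, and a rectangle can be evaluated by the BCJR algorithm when the inputs are generated by trellises. We ask how many states the product trellis needs in order to come within $\varepsilon$ of the capacity region. If the interference is strictly very strong, a number polynomial in $1/\varepsilon$ is necessary and sufficient. For all other gains, one corner point needs $\exp(\Theta(1/\varepsilon))$ states, and under strong interference this many suffice for the whole region. For the symmetric channel whose interference is strictly strong but not very strong, the best sum rate with $S$ states falls short of the sum capacity by $(V+o(1))/\ln S$, where $V$ is the variance of the joint information density at one receiver. The converses hold for all finite-state sources, and the direct parts use periodically time-varying convolutional coset codes.

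## I. Introduction

In an interference channel, two senders share a medium and each wishes to reach its own receiver. Ahlswede [1] described the capacity region by a limit of $n$-letter expressions. Single-letter descriptions are known in special cases, including very strong and strong interference [2], [3].

Lin, Ma, Huang and Bai [4] showed that every pair of independent input processes defines an achievable rectangle, and that these rectangles fill the capacity region. For the Gaussian interference channel (GIFC) with BPSK, they took the inputs from trellis encoders and evaluated the rectangle on the product trellis; see also [5]. In their example, a four-state convolutional code already gives a rate pair that uncoded uniform inputs do not. The number of states governs the cost of this computation. It also limits what a receiver must know about the interference, since the decoder in [4] uses the other sender's trellis but not its codebook. This raises a question: how quickly do the rectangles fill the capacity region as the number $S$ of states grows?

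Theorem 1 shows that the gap decays as a power of $S$ exactly when the interference is strictly very strong. Otherwise the gap at a corner point has order $1/\ln S$. This includes weak interference, where the capacity region itself is not known in general. Theorem 2 gives the exact constant for the sum rate of the symmetric channel with strictly strong, but not very strong, interference. The reason for the logarithm is that a trellis acts as a buffer of $\ln S$ nats for the fluctuations of the information density. Rate is lost both when the buffer overflows and when it runs empty.

Markov inputs are known to approach the capacity of intersymbol-interference channels [6], and memoryless inputs with a discrete component give approximate-capacity results for the power-constrained GIFC [7]. A lower bound on the size of an auxiliary state alphabet for the Blackwell broadcast channel appears in [8]. Corner points of the power-constrained GIFC were studied in [9]–[11]. The closest sharp results are the second-order converses for multiple-access channels of Tan [12] and of Yavas and Tan [13]. They concern decodable codes of a given length, whereas a trellis source has unbounded length and need not be decodable. We know of no earlier rate of convergence in $S$ for an interference channel. Borrowed techniques are credited where they are used.

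Sec. II fixes the model and collects standard tools. Sec. III determines the order of the gap, and Sec. IV determines the constant. Sec. V gives conclusions.

## II. Basic Definitions and Problem Statement

### A. The GIFC with Trellis Inputs

The channel is memoryless, with
$$Y_1=\alpha_1X_1+\beta_2X_2+N_1,\qquad Y_2=\alpha_2X_2+\beta_1X_1+N_2. \tag{1}$$
The inputs lie in $\{\pm1\}$, the noises are standard Gaussian, and the four gains are positive. The same letters denote vectors of length $n$, and $X^t$ denotes a prefix. Logarithms are natural and $L=\ln S$. The positive constants $c$ and $K$ depend only on the gains and may change from line to line.

Let $C(g)$ be the BPSK capacity at amplitude $g$, and let $C_k=C(\alpha_k)$. Let $I_k=I(X_1X_2;Y_k)$ for one channel use with independent uniform inputs. We number the users so that $I_2\le I_1$.

**Definition 1.** The interference is *strong* if $\beta_k\ge\alpha_k$ for $k=1,2$, and *very strong* if $I_2\ge C_1+C_2$. We add *strictly* when the inequalities are strict.

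Write $\iota(\cdot\,;\cdot)$ for an information density, and let $\underline I(\mathbf X_k;\mathbf Y_k)$ be the limit inferior in probability of $\frac1n\iota(X_k^n;Y_k^n)$. By [4, Theorem 1], the capacity region $\mathcal C$ is the union, over independent input processes, of the rectangles
$$[0,\underline I(\mathbf X_1;\mathbf Y_1)]\times[0,\underline I(\mathbf X_2;\mathbf Y_2)].$$
That theorem is stated for finite alphabets, but its proof uses only likelihood ratios and applies to (1). The region $\mathcal C$ is closed.

**Definition 2.** A *trellis source with $S$ states* is a process $(X_t)$ with states $\sigma_t\in\{1,\dots,S\}$ such that the law of $(X_t,\sigma_t)$ given the past depends only on $t$ and $\sigma_{t-1}$. The law of $\sigma_0$ is arbitrary.

**Definition 3.** Let $\mathcal C_S$ be the union of the rectangles of independent trellis sources with $S_1$ and $S_2$ states, where $S_1S_2\le S$. With distance in the maximum norm, put
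$$\Delta(S)=\sup_{R\in\mathcal C}\operatorname{dist}(R,\mathcal C_S),\qquad \Sigma(S)=\sup_{R\in\mathcal C_S}(R_1+R_2).$$

### B. Preliminaries

For a binary vector $X$, let
$$\mathsf I_g(X)=I(X;gX+N),\qquad \mathsf m_g(X)=E\|X-E[X\mid gX+N]\|^2 .$$
The function $\mathsf m_g$ is nonincreasing in $g$, and $d\mathsf I_g/dg=g\,\mathsf m_g$ by the I-MMSE relation [14]. The gradient of $\iota(X;gX+N)$ in $N$ is $g(X-E[X\mid gX+N])$. The Gaussian Poincaré inequality therefore gives
$$E\operatorname{Var}\big(\iota(X;gX+N)\mid X\big)\le g^2\mathsf m_g(X). \tag{2}$$

For independent inputs,
$$I(X_1;Y_1)=I(X_1X_2;Y_1)-\mathsf I_{\beta_2}(X_2)\le \mathsf I_{\alpha_1}(X_1), \tag{3}$$
and likewise for user 2. Noisy versions of consecutive segments $X',X''$ of an $S$-state source are independent given the state between them. Hence
$$0\le \mathsf I_g(X')+\mathsf I_g(X'')-\mathsf I_g(X'X'')\le\ln S. \tag{4}$$

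We always have $\underline I(\mathbf X_k;\mathbf Y_k)\le\liminf\frac1nI(X_k^n;Y_k^n)$, with equality for inputs made of i.i.d. blocks. Cut a long block into segments of length $n$. The term $I(X_1X_2;Y_1)$ in (3) is subadditive, and (4) controls the term subtracted from it. Thus, for $R\in\mathcal C_S$ and $\lambda\ge1$,
$$n(R_1+\lambda R_2)\le\sup\,[I(X_1;Y_1)+\lambda I(X_2;Y_2)]+\lambda L, \tag{5}$$
where the supremum is over independent trellis sources of length $n$ with $S_1S_2\le S$.

Finally, write $F\preceq F'$ if $E(F-F')^+$ is at most an absolute constant. This holds whenever $Ee^{F-F'}\le1$. In particular, a Markov chain $U-U'-U''$ satisfies
$$\iota(U;U'')\preceq\iota(U;U'), \tag{6}$$
because $E[p(U|U'')/p(U|U')]\le1$. For the same reason, a log-likelihood ratio with the true output density in its denominator is $\preceq$ the ratio with any other density there.

## III. The Rate of Convergence to the Capacity Region

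**Theorem 1.** Consider (1) with positive gains and $I_2\le I_1$.

a) If the interference is strictly very strong, then $S^{-K}\le\Delta(S)\le S^{-c}$ for all large $S$.

b) Otherwise the point $R^*=(I_2-C_2,\,C_2)$ belongs to $\mathcal C$, and
$$\operatorname{dist}(R^*,\mathcal C_S)=\Theta(1/\ln S).$$
If in addition the interference is strong, then $\Delta(S)=\Theta(1/\ln S)$.

The proof rests on five lemmas. For $s\in\{0,1\}^n$, let $\#(s)$ be the number of runs of ones. For $z\in\mathbb R^n$ and $\Lambda>0$, define
$$M(z,\Lambda)=\max_{s\in\{0,1\}^n}\Big[\sum_ts_tz_t-\Lambda\,\#(s)\Big].$$
This function is nonnegative, and it is convex, nondecreasing and Lipschitz in $z$. Complementing $s$ gives
$$M(z,\Lambda)\le\sum_tz_t+\Lambda+M(-z,\Lambda). \tag{7}$$
It is known as the upward truncated variation [15], and its asymptotics for random $z$ appear in work on the random-field Ising chain [16]. We prove the elementary bounds that we need.

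**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be i.i.d. with all exponential moments finite.

a) If $E\xi_1\le0$, then $EM(\xi,\Lambda)\le n\operatorname{Var}(\xi_1)/(2\Lambda)$.

b) If $E\xi_1=0$ and $\eta>0$, then
$$EM(\xi,\Lambda)\ge\frac{nE[\xi_1^2;|\xi_1|\le\eta]}{2(\Lambda+\eta)}-\frac\Lambda2 .$$

c) If $E\xi_1\ne0$, then $EM(\xi,\Lambda)\le n(E\xi_1)^++\Lambda+n^2e^{-\theta\Lambda}/\theta$, where $\theta>0$ depends only on the law of $\xi_1$.

*Proof of Lemma 1.* Let $M_t$ be the maximum for the first $t$ terms. Let $M_t+Q_t$ be the maximum when a run ending at $t$ is not charged. With $Q_0=0$ and $w_t=Q_{t-1}+\xi_t$, dynamic programming gives
$$o_t:=M_t-M_{t-1}=(w_t-\Lambda)^+,\qquad Q_t=\min(w_t^+,\Lambda).$$
Put $u_t=(-w_t)^+$. Then $w_t^2=Q_t^2+2\Lambda o_t+o_t^2+u_t^2$. If $E\xi_1=0$, summing expectations yields
$$nE\xi_1^2=EQ_n^2+2\Lambda\,EM_n+E\sum_t(o_t^2+u_t^2).$$
This proves a) for mean zero, and monotonicity gives the general case. Part b) follows from the same identity, using $Q_n\le\Lambda$ and
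$$o_t^2+u_t^2\le\eta(o_t+u_t)+\xi_t^2\mathbf 1\{|\xi_t|>\eta\},\qquad E\sum_tu_t=EM_n+EQ_n .$$

For c) with negative mean, choose $\theta>0$ with $Ee^{\theta\xi_1}\le1$. Each of the at most $n^2$ intervals then satisfies $E(\sum\xi_t-\Lambda)^+\le e^{-\theta\Lambda}/\theta$, and $M$ is at most the sum of these positive parts. For positive mean, apply (7). ∎

The next lemma adapts Viterbi's counting of error events [17] to the equivocation. For a memoryless channel with two i.i.d. uniform binary inputs, and rates $0\le r_1,r_2<\ln2$, put
$$\xi_t^{00}=0,\qquad \xi^{11}_t=r_1+r_2-\iota(X_{1t}X_{2t};Y_t),$$
$$\xi^{10}_t=r_1-\iota(X_{1t};Y_t\mid X_{2t}),\qquad \xi^{01}_t=r_2-\iota(X_{2t};Y_t\mid X_{1t}).$$
For our channels these variables are Lipschitz in the noise, so Lemma 1 applies to them.

**Lemma 2.** Let $\Lambda=(\nu-2)\ln2-2\ln(n+1)>0$. There is an ensemble of pairs of convolutional coset codes of length $n$, each code having $2^\nu$ states and code $k$ carrying $\lfloor nr_k/\ln2\rfloor$ uniform bits $U_k$, with the following property. On every channel as above, the ensemble average of $H(U_1U_2\mid Y)$ is at most $E\Psi+(\nu+1)\ln4$, where
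$$\Psi=\max_{s_1,s_2}\Big[\sum_t\xi_t^{s_{1t}s_{2t}}-\Lambda\big(\#(s_1)+\#(s_2)\big)\Big]\le\sum_{a\in\{10,01,11\}}M(\xi^a,\Lambda/2). \tag{8}$$

*Proof of Lemma 2.*

**Code generation.** An encoder of rate $r$ has read $b_t=\lfloor tr/\ln2\rfloor$ bits by time $t$. Its state $\sigma_t\in\mathbb F_2^\nu$ holds the last $\nu$ of them, padded with zeros. It sends $(-1)^{\langle g_t,\sigma_t\rangle+e_t}$. All $g_t\in\mathbb F_2^\nu$ and $e_t\in\mathbb F_2$ are drawn uniformly and independently, for both encoders.

**Counting competitors.** For a competing message, let $s_t=1$ when its state differs from the true state. Every differing bit enters during a run $(t_0,t_1]$ of $s$. If $t_1<n$, the bit has left by time $t_1+1$, so its index lies in $(b_{t_0},b_{t_1}+1-\nu]$. Allowing for a last run that ends at $n$, at most
$$2^\nu\exp\Big(r\sum_ts_t-(\nu-2)(\ln2)\,\#(s)\Big)$$
messages have pattern $s$.

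**Analysis of the equivocation.** The average equivocation equals
$$E\ln\sum_{u_1,u_2}\frac{p(Y\mid x_1(u_1),x_2(u_2))}{p(Y\mid X_1,X_2)} .$$
Because of the $e_t$, the transmitted symbols are i.i.d. uniform and independent of the messages and the $g_t$. Condition on $(U_1,U_2,X_1,X_2,Y)$. A competitor's symbols are then correct where its state is correct, and independent and uniform elsewhere. So its likelihood ratio has conditional mean
$$\exp\sum_t\big(\xi_t^{s_{1t}s_{2t}}-r_1s_{1t}-r_2s_{2t}\big).$$
There are $\binom{n+1}{2m}$ patterns with $m$ runs, so $\sum_s(n+1)^{-2\#(s)}\le2$. The sum over all competitors thus has conditional mean at most $4^{\nu+1}e^\Psi$, and Jensen's inequality gives the claim.

Each run of the pair $(s_{1t},s_{2t})$ with a nonzero value starts where $s_1$ or $s_2$ changes, taking both to be zero at time 0. There are at most $2(\#(s_1)+\#(s_2))$ such runs, which proves the inequality in (8). ∎

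**Lemma 3.** Let $Y=\alpha X_1+\beta X_2+N$ with $\alpha,\beta>0$. Among independent binary inputs, the uniform pair is the unique maximizer of $I(X_1X_2;Y)$.

*Proof of Lemma 3.* Let the inputs have means $m$ and $\mu$. Let $p_x$ be the density of $Y$ given $X_1=x$, and put
$$p=\frac{p_++p_-}2,\qquad f=\frac{p_+-p_-}{2p},\qquad \chi(\mu)=\int pf^2>0 .$$
The function $\chi$ is even and convex, hence nondecreasing in $|\mu|$. The output density is $p(1+mf)$, so $\partial_m^2h(Y)\le-\chi/(1+|m|)$. Since $p_+$ and $p_-$ have equal entropies, the derivative $\partial_mh(Y)$ at $m=0$ is
$$\tau(\mu)=\frac12\sum_{x=\pm1}x\int p\,(1+xf)\ln(1+xf).$$
At a maximizer we therefore have $\chi(\mu)\ln(1+|m|)\le|\tau(\mu)|$.

We bound $\tau$ in two ways. As $\int pf=0$, the power series gives
$$|\tau|=\Big|\sum_{j\ge1}\frac{\int pf^{2j+1}}{2j(2j+1)}\Big|\le(1-\ln2)\chi .$$
Hence $|m|<1/2$ at a maximizer, and likewise $|\mu|<1/2$.

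Next, $\tau(0)=0$ by symmetry, and differentiation gives
$$\tau'=\frac12\sum_xx\int(\partial_\mu p_x)\,[\ln(1+xf)-xf].$$
We have $|\partial_\mu p_x|\le p(1+xf)/(1-|\mu|)$ and $\frac12\sum_x(1+xf)\ln(1+xf)\ge f^2/2$. Thus $|\tau'|\le\chi/(2(1-|\mu|))$, and so $|\tau(\mu)|\le-\frac12\chi(\mu)\ln(1-|\mu|)$.

Exchanging the users if necessary, assume $|\mu|\le|m|$. A maximizer then satisfies $(1+|m|)^2(1-|m|)\le1$. For $|m|<1/2$ this forces $m=0$. ∎

By compactness, Lemma 3 has the following consequence for independent inputs of length $n$:
$$I(X_1X_2;Y_k)\ge nI_k-o(n)\ \Longrightarrow\ \sum_t\big(|EX_{1t}|+|EX_{2t}|\big)=o(n). \tag{9}$$

The next lemma says that a receiver operating near its interference-free capacity must be able to estimate the interference. Related statements for power-constrained inputs are in [9]–[11]. We need a bound that is linear in the rate loss.

**Lemma 4.** All independent binary inputs of length $n$ satisfy
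$$\mathsf m_{\beta_1}(X_1)\le Kd_2,\qquad\text{where } d_2=nC_2-I(X_2;Y_2).$$

*Proof of Lemma 4.* Write $Y=Y_2$, $T=\beta_1X_1+N_2$ and $Z=\alpha_2X_2+N_2$. Let $q$ be the density of one symbol of $Z$ under a uniform input. Then $D(P_Z\|q^n)=nC_2-I(X_2;Z)\le d_2$.

Given $Z^{t-1}$, the density of $Z_t$ is $q(z)(1+\hat m_t\tanh\alpha_2z)$, where $\hat m_t=E[X_{2t}\mid Z^{t-1}]$. The chain rule and Pinsker's inequality give $\sum_tE\hat m_t^2\le Kd_2$.

Put $\Gamma_t=(Y^{t-1},T_{t+1},\dots,T_n)$. The Csiszár–Körner telescoping identity gives
$$I(X_2;Y)=h(Y)-h(T)=\sum_t\,[h(Y_t\mid\Gamma_t)-h(T_t\mid\Gamma_t)]. \tag{10}$$
Fix a value of $\Gamma_t$. Let $\pi$ be the conditional law of $X_{1t}$, and let $m_x=E[X_{2t}\mid\Gamma_t,X_{1t}=x]$. The pair $(\Gamma_t,X_{1t})$ is a function of $Z^{t-1}$, $X_1$ and the noise after time $t$. The last two are independent of $(X_2,Z^{t-1})$, so
$$E\sum_x\pi_xm_x^2\le E\hat m_t^2 .$$

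Let $q_x(y)=q(y-\beta_1x)$ and $q_\pi=\sum_x\pi_xq_x$. The conditional entropy of $Y_t$ is at most its cross-entropy against $q_\pi$, which is $h(q_\pi)+\sum_x\pi_xm_xl_x$, where
$$l_x=\int q_x(y)\tanh\big(\alpha_2(y-\beta_1x)\big)\ln\frac{q_x(y)}{q_\pi(y)}\,dy .$$
The inserted term $\ln q_x$ integrates to zero by oddness. Convexity of divergence and the bound $\ln^+(q_\pi/q_x)\le\pi_{-x}q_{-x}/q_x$ give
$$|l_x|\le D(q_x\|q_\pi)+2\pi_{-x}\le K\pi_{-x}.$$

Subtracting the conditional entropy of $T_t$ from $h(q_\pi)$ leaves the single-letter value of $I(X_2;Y)$ for $X_1\sim\pi$ and uniform $X_2$. This value is convex in $\pi$ and equals $C_2$ at both endpoints. At the midpoint it equals $C_2-I(X_1;X_2\mid Y)$, which is less than $C_2$ because the posterior contains the factor $e^{-\alpha_2\beta_1x_1x_2}$. So it is at most $C_2-2c\,\pi_+\pi_-$.

For the fixed value of $\Gamma_t$, the $t$-th term of (10) is therefore at most
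$$C_2-2c\,\pi_+\pi_-+K\pi_+\pi_-\sum_x|m_x|\ \le\ C_2-c\,\pi_+\pi_-+K'\sum_x\pi_xm_x^2 .$$
Averaging and summing gives $\sum_tE\operatorname{Var}(X_{1t}\mid\Gamma_t)\le Kd_2$. The lemma follows because $X_1-T-\Gamma_t$ is a Markov chain. ∎

**Lemma 5.** There are constants $\lambda\ge1$ and $c>0$ such that, for large $n$, all independent binary inputs of length $n$ satisfy
$$[n(I_2-C_2)-I(X_1;Y_1)]+\lambda\,[nC_2-I(X_2;Y_2)]\ge c\sqrt n. \tag{11}$$

*Proof of Lemma 5.* Keep the notation above, and let $d_0=nI_2-I(X_1X_2;Y)$, which is nonnegative by Lemma 3. By (3), the I-MMSE relation and Lemma 4,
$$I(X_1;Y_1)\le\mathsf I_{\beta_1}(X_1)+\tfrac12\alpha_1^2\,\mathsf m_{\beta_1}(X_1)\le n(I_2-C_2)-d_0+Kd_2 .$$
It is thus enough to show $d_0+d_2\ge c\sqrt n$. We may assume $d_0+d_2\le\sqrt n$.

Let $\varphi$ be the standard Gaussian density and $p_t$ the density of $Y_t$. Define
$$F=\iota(X_1X_2;Y),\qquad J=\sum_t\ln\frac{\varphi(N_{2t})}{p_t(Y_t)},\qquad A=\iota(X_1;T)+\sum_t\ln\frac{\varphi(N_{2t})}{q(Z_t)} .$$
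Then $F\preceq J$. Since $F=\iota(X_1;Y)+\iota(X_2;Z)$, (6) also gives $F\preceq A$. Moreover $E(J-F)\le d_0$ and $E(A-F)=d_2$. Hence
$$E|J-A|\le d_0+d_2+O(1).$$

On the other hand,
$$J-A=\sum_t\ln\frac{q(Z_t)}{p_t(Y_t)}-\iota(X_1;T).$$
By (2) and Lemma 4, $\iota(X_1;T)$ differs from a function of $X_1$ by $O(n^{1/4})$ in mean. Given the inputs, the terms of the sum are independent and uniformly Lipschitz in the noise. For uniform marginals each term has positive conditional variance, since $p_t$ is then not a translate of $q$. By (9) and continuity, the sum has conditional variance at least $cn$.

Its conditional fourth central moment is $O(n^2)$. By Hölder's inequality, its conditional mean absolute deviation from any constant is at least $c\sqrt n$. Therefore $E|J-A|\ge c\sqrt n$. ∎

The lemmas combine as follows.

*Proof of Theorem 1.*

1\) *Direct part.* Take $\nu=\lfloor L/(2\ln2)\rfloor$ and repeat the codes of Lemma 2 on independent blocks. This gives trellis sources with $S_1S_2\le S$ and
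$$\underline I(\mathbf X_k;\mathbf Y_k)\ge r_k-\frac{\ln2+H(U_1U_2\mid Y_k)}n. \tag{12}$$
The means of $(\xi^{10},\xi^{01},\xi^{11})$ at the two receivers are
$$\big(r_1-C_1,\ r_2-C(\beta_2),\ r_1+r_2-I_1\big),\qquad \big(r_1-C(\beta_1),\ r_2-C_2,\ r_1+r_2-I_2\big).$$
Note that $I_1\le C_1+C(\beta_2)$ and $I_2\le C_2+C(\beta_1)$.

In case a), choose $r_k$ slightly above $C_k$, so that $r_k-C_k$ is positive and the other two means at receiver $k$ are negative. Take $n=\lfloor S^\gamma\rfloor$ with $\gamma>0$ small. By (8) and Lemma 1c), the average equivocation at receiver $k$ is at most $n(r_k-C_k)+O(L)$. The nonnegative losses $C_k-\underline I(\mathbf X_k;\mathbf Y_k)$ thus have average $O(L/n)$, and one code pair makes both this small. Hence $\mathcal C=[0,C_1]\times[0,C_2]$ and $\Delta(S)\le S^{-c}$.

In case b), take $n=\lceil L^3\rceil$. If all six means are nonpositive, Lemma 1a) bounds the average sum of the two equivocations by $O(n/L)$. Then $(r_1,r_2)$ is within $O(1/L)$ of $\mathcal C_S$. Under strong interference this covers all of $\mathcal C$, because (3) and Lemma 3 give $R_k\le C_k$ and $R_1+R_2\le I_2$. It also covers $R^*$ whenever $\beta_2\ge\alpha_2$.

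If $\beta_2<\alpha_2$, let sender 2 send i.i.d. uniform symbols. The memoryless channels from $X_1$ to $Y_1$ and $Y_2$ have uniform-input informations $I_1-C(\beta_2)$ and $I_2-C_2$. Both are at least $r_1=I_2-C_2$. Apply Lemma 2 to them with a dummy second input and $r_2=0$. Some code has $H(U_1\mid Y_k)=O(n/L)$ for both $k$. Since $I(X_2;Y_2)\ge nC_2-H(U_1\mid Y_2)$, the point $R^*$ is again within $O(1/L)$ of $\mathcal C_S$. In all cases $R^*\in\mathcal C$ by closedness.

2\) *Converse in case b).* If a point of $\mathcal C_S$ is within $\varepsilon$ of $R^*$, then (5) and (11) give
$$(1+\lambda)\varepsilon\ge c/\sqrt n-\lambda L/n .$$
Taking $n=\lceil(2\lambda L/c)^2\rceil$ shows that $\varepsilon$ is at least a constant times $1/L$.

3\) *Converse in case a).* Let $R\in\mathcal C_S$. We bound its distance from $(C_1,C_2)$ and may assume $R_1\ge C_1/2$. Put $b=\lceil12L/C_1\rceil$, let $n$ be a large multiple of $b$, and let $\Xi$ list the states of source 1 at times $b,2b,\dots,n$. Then
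$$\sum_tH(X_{1t}\mid\Xi)\ge H(X_1)-H(\Xi)\ge nC_1/4 .$$
The entropy of a $\pm1$ variable is at most its standard deviation. Hence $\sum_tE\operatorname{Var}(X_{1t}\mid\Xi)\ge nC_1^2/16$.

The BPSK channel of amplitude $\beta_1$ is a degraded version of an erasure channel with some erasure probability $\varepsilon_0>0$. Given $\Xi$, the segments of length $b$ are independent, and each is wholly erased with probability $\varepsilon_0^b$. So $\mathsf m_{\beta_1}(X_1)\ge\varepsilon_0^b\,nC_1^2/16$. Lemma 4 now gives $C_2-R_2\ge c\,\varepsilon_0^b\ge S^{-K}$. ∎

**Remark.** The example of [4] has $\alpha_k^2=7$ dB and $\beta_k^2=\alpha_k^2/2$, so it falls under case b). By Lemma 5, $R^*$ is the corner of its capacity region at $R_2=C_2$. The arrangement tried in [4], with one convolutionally coded sender and one uncoded sender, approaches this corner at the optimal order when the codes of Lemma 2 are used.

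## IV. The Exact Sum-Rate Gap of the Symmetric GIFC

Now let $\alpha_1=\alpha_2=\alpha$ and $\beta_1=\beta_2=\beta$. Write $I=I_1=I_2$, and let $V=\operatorname{Var}\iota(X_1X_2;Y_1)$ for one channel use with independent uniform inputs.

**Theorem 2.** Suppose that $\beta>\alpha$ and $I<2C(\alpha)$. Then the sum capacity is $I$, and
$$\Sigma(S)=I-\frac{V+o(1)}{\ln S}\qquad(S\to\infty).$$

Part of $V$ comes from the product $X_1X_2$ and not from the noise. The converse must show that two independent senders cannot suppress this part. The same difficulty is overcome for block codes in [12], [13], and we follow [12] in proving a Gaussian limit for a noisy input and then removing the noise. We also use conditioning on a weak Gaussian observation [18] and the two-copy argument of [19].

Fix $\rho\in(0,1)$. Let $\tilde X$ be the output of a binary symmetric channel with input $X$ and $E[\tilde X_t\mid X]=\rho X_t$. Call a sequence of vectors $X\in\{\pm1\}^n$ *spread* if the divergence of $\tilde X$ from the uniform law is $o(n)$.

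**Lemma 6.** Let $X_1,X_2$ be independent and spread, and let $B$ be a function of $X_1$ with $H(B)=o(n)$. There is a noisy observation $\Omega$ of $X_1$, which includes $B$, with the following property. Put $\bar X=X_1-E[X_1\mid\Omega]$. For all uniformly bounded deterministic weights $w_t$,
$$E\Big|\sum_tw_tX_{1t}X_{2t}\Big|=o(n), \tag{13}$$
and, in probability,
$$E\Big[\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_tw_t\bar X_tX_{2t}\Big)\,\Big|\,\Omega,X_2\Big]-e^{-\|w\|^2/(2n)}\to0. \tag{14}$$

*Proof of Lemma 6.* By Marton's inequality [20], a law on $\{\pm1\}^n$ at divergence $D$ from the uniform law can be coupled with it at expected Hamming distance at most $\sqrt{nD/2}$.

Let $X'$ be any $\pm1$ vector with $I(X_1;X')=o(n)$. Given $X'$, the divergence of $\tilde X_1$ is $o(n)$ on average. So $\tilde X_1$ is within expected distance $o(n)$ of a uniform vector independent of $X'$. By Jensen's inequality,
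$$\rho\,E\Big|\sum_tw_tX_{1t}X'_t\Big|\le E\Big|\sum_tw_t\tilde X_{1t}X'_t\Big|=o(n). \tag{15}$$
The choice $X'=X_2$ proves (13).

Let $\eta>0$ tend to zero so slowly that $\tilde X_2$ can be coupled with a uniform vector $U$ at expected distance at most $\eta^2n$. Put $\Omega=(B,\sqrt\eta X_1+N_0)$ with fresh Gaussian noise $N_0$, and take the coupling independent of $(X_1,\Omega)$. Comparison with the linear estimator gives
$$E\langle a,\bar X\rangle^2\le\|a\|^2/\eta\qquad\text{for all }a\in\mathbb R^n. \tag{16}$$

Also $I(X_1;\Omega)\le H(B)+\eta n/2=o(n)$. Thus (15) applies to a copy $X'$ of $X_1$ that is conditionally independent given $\Omega$. In particular, $E\|E[X_1\mid\Omega]\|^2=E\langle X_1,X'\rangle=o(n)$. With $v=\|w\|^2/n$, we obtain in probability
$$\frac1n\sum_tw_t^2\bar X_t^2-v\to0,\qquad \frac1n\sum_tw_t^2(X_{1t}-X_t')^2-2v\to0. \tag{17}$$

Define
$$\psi(u)=E\Big[\exp\Big(\frac{\mathrm i}{\rho\sqrt n}\sum_tw_t\bar X_tu_t\Big)\,\Big|\,\Omega\Big].$$
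Averaging first over $U$ produces products of cosines. By (17),
$$E\psi(U)=e^{-v/(2\rho^2)}+o(1),\qquad E|\psi(U)|^2=e^{-v/\rho^2}+o(1).$$
By (16), $E|\psi(\tilde X_2)-\psi(U)|^2=O(\eta)$. Therefore $\psi(\tilde X_2)-e^{-v/(2\rho^2)}\to0$ in mean square.

Finally, average over the binary symmetric channel. For small real $a$,
$$E[e^{\mathrm ia\tilde X_{2t}}\mid X_2]=\exp\big(\mathrm ia\rho X_{2t}-\tfrac12(1-\rho^2)a^2+O(|a|^3)\big).$$
By (17), $E[\psi(\tilde X_2)\mid\Omega,X_2]$ equals $e^{-(1-\rho^2)v/(2\rho^2)}$ times the conditional expectation in (14), up to an error that vanishes in mean. This proves (14). ∎

*Proof of Theorem 2.* The proof of Theorem 1 already shows that the sum capacity is $I$.

1\) *Direct part.* Use Lemma 2 with $r_1=r_2=I/2$, $n=\lceil L^3\rceil$ and $\nu$ as before, so that $\Lambda=L/2-O(\ln L)$. At each receiver, $\xi^{11}$ has mean zero and variance $V$, while $\xi^{10}$ and $\xi^{01}$ have negative means. Write
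$$\xi^{s_1s_2}=\tfrac12(s_1+s_2)\xi^{11}+\mathbf 1\{s_1\ne s_2\}\big(\xi^{s_1s_2}-\tfrac12\xi^{11}\big).$$
The run count used for (8) gives, for $0<\Lambda_0<\Lambda/2$,
$$\Psi\le2M\big(\tfrac12\xi^{11},\Lambda-2\Lambda_0\big)+\sum_{a\in\{10,01\}}M\big(\xi^a-\tfrac12\xi^{11},\Lambda_0\big).$$
Take $\Lambda_0=K\ln n$ with $K$ large. By Lemma 1a) and c),
$$E\Psi\le\frac{nV}{4(\Lambda-2\Lambda_0)}+O(\ln L).$$
Adding (12) for the two receivers yields $\Sigma(S)\ge I-V/L-O(L^{-2}\ln L)$.

2\) *Converse.* Fix $\delta>0$ and an integer $\ell$. Let $n=\ell\lceil\delta L^2\rceil$, and divide the $n$ channel uses into $\ell$ equal blocks. Let $G\in\mathbb R^\ell$ have i.i.d. centered Gaussian entries of variance $\delta V$. For each $S$, take any independent trellis sources of length $n$ with $S_1S_2\le S$, and put
$$d=nI-I(X_1;Y_1)-I(X_2;Y_2).$$
We claim that
$$\liminf_{S\to\infty}d/L\ge2EM(G,1)-1. \tag{18}$$
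Passing to a subsequence, we may assume $d=O(L)$.

**Properties of nearly optimal inputs.** By (3),
$$d\ge[nI-I(X_1X_2;Y_1)]+[\mathsf I_\beta(X_2)-\mathsf I_\alpha(X_2)],$$
and the same holds with the users exchanged. Both brackets are nonnegative, so both are $O(L)$. By (4), the second remains $O(L)$ for every prefix. Since $\beta>\alpha$, the I-MMSE relation gives
$$\mathsf m_\beta(X_k^t)=O(L)\qquad(k=1,2,\ t\le n). \tag{19}$$

Write $Y=Y_1$, and let $p$ be its one-symbol density under uniform inputs. By (9),
$$D(P_Y\|p^n)=\sum_tE\ln\frac{\varphi(N_{1t})}{p(Y_t)}-I(X_1X_2;Y)=o(n).$$
The four Gaussian densities with means $\pm\alpha\pm\beta$ are linearly independent. Hence there are bounded functions $\gamma_k$ with $E[\gamma_k(Y_t)\mid X_1,X_2]=X_{kt}$. Choose $\rho\in(0,1)$ with $\rho|\gamma_k|\le1$, and map each $Y_t$ to a random sign of mean $\rho\gamma_k(Y_t)$. This map sends $P_Y$ to the law of $\tilde X_k$, and $p^n$ to the uniform law. By data processing, both inputs are spread.

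**The buffer inequality.** Write $N_1=(\alpha/\beta)N'+\sqrt{1-\alpha^2/\beta^2}\,N''$ with independent standard Gaussian vectors $N',N''$. Put $T_1=\beta X_1+N'$ and $T_2=\beta X_2+N_1$, and define
$$F_t=\iota(X_1^tX_2^t;Y^t),\qquad J_t=\sum_{u\le t}\iota(X_{1u}X_{2u};Y_u),\qquad A_t=\sum_{k=1}^2\iota(X_k^t;T_k^t).$$
Fix $u<t$, and let a hat denote restriction to $(u,t]$. The increment $F_t-F_u$ is a log-likelihood ratio with denominator $p(\hat Y\mid Y^u)$. Therefore
$$F_t-F_u\preceq J_t-J_u, \tag{20}$$
and also, using (6),
$$F_t-F_u\preceq\iota(\hat X_1\hat X_2;\hat Y)=\iota(\hat X_1;\alpha\hat X_1+\hat N_1)+\iota(\hat X_2;\hat Y)\preceq\sum_k\iota(\hat X_k;\hat T_k).$$
The last sum equals $A_t-A_u+\sum_k\iota(T_k^u;\hat T_k)$. If $\sigma$ is the state of source $k$ at time $u$, then
$$\iota(T_k^u;\hat T_k)\preceq\iota(\sigma;\hat T_k)\le-\ln P(\sigma)\preceq\ln S_k .$$
Consequently,
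$$F_t-F_u\preceq A_t-A_u+L. \tag{21}$$

Let $z\in\mathbb R^\ell$ list the increments of $J-A$ over the blocks. For a pattern attaining $M(z,L)$, apply (21) on each run of ones and (20) on each run of zeros. The pattern is random, but only $O(\ell^2)$ intervals can occur, so the total error has mean $O(\ell^2)$. We obtain
$$E(J_n-F_n)\ge EM(z,L)-O(\ell^2).$$
Let $\Phi(x)=M(x,1)+M(-x,1)$. Since $EJ_n\le nI$, applying (7) to $-z$ gives
$$nI+EA_n-2EF_n\ \ge\ 2E(J_n-F_n)-E\sum_jz_j\ \ge\ L\,E\Phi(z/L)-L-O(\ell^2). \tag{22}$$

**The Gaussian component.** Decompose
$$\iota(X_{1t}X_{2t};Y_t)=f_{1t}(X_{1t})+f_{2t}(X_{2t})+\kappa_tX_{1t}X_{2t}+\zeta_t .$$
Given the inputs, the $\zeta_t$ are independent and centered, with uniformly bounded third absolute moments. The coefficients and the conditional variances are bounded continuous functions of the input marginals at time $t$.

For uniform marginals, sign symmetry shows that the conditional mean of this density is $I+\kappa X_{1t}X_{2t}$ and its conditional variance is $v_0+v_1X_{1t}X_{2t}$. Thus $V=\kappa^2+v_0$. By (9), the actual coefficients approach these values on average over $t$.

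Let $B$ consist of the $\ell$ block increments of
$$\sum_{u\le t}f_{1u}(X_{1u})-E[\iota(X_1^t;T_1^t)\mid X_1],$$
rounded to integers. The conditional expectation is a divergence and lies in $[0,2\beta^2n]$, so $H(B)=O(\ell\ln n)$. Take $\Omega$ from Lemma 6. By (2) and (19), each $\iota(X_k^t;T_k^t)$ is within $O(\sqrt L)$, in mean, of its conditional expectation given $X_k$. Hence, up to an error of mean size $O(\sqrt L)$,
$$z=y+W,\qquad W_j=\sum_{t\in\text{block }j}(\kappa_t\bar X_tX_{2t}+\zeta_t),$$
where $y$ is a function of $(\Omega,X_2)$.

Consider the characteristic function of $W/L$ at $\theta\in\mathbb R^\ell$. Given the inputs and $\Omega$, the $\zeta_t$ contribute a factor that tends in probability to $e^{-\delta v_0\|\theta\|^2/2}$, by Taylor expansion and (13). For the other factor, apply (14) with $w_t=\theta_j\kappa_t\sqrt n/L$ on block $j$. Its conditional mean given $(\Omega,X_2)$ tends to $e^{-\delta\kappa^2\|\theta\|^2/2}$. By Lévy's continuity theorem, the conditional law of $W/L$ given $(\Omega,X_2)$ converges in probability to the law of $G$, in the bounded-Lipschitz metric.

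**Removing the shift.** The function $\Phi$ is nonnegative, even, convex and Lipschitz. Put $\Phi_a=\min(\Phi,a)$. For every $x$,
$$\Phi_{2a}(x+G)+\Phi_{2a}(x-G)\ge\min\big(\Phi(G+x)+\Phi(G-x),\,2a\big)\ge2\Phi_a(G).$$
Since $G$ is symmetric, $E\Phi_{2a}(x+G)\ge E\Phi_a(G)$. Apply this with $x=y/L$, use the conditional convergence, and then let $a\to\infty$. This gives
$$\liminf E\Phi(z/L)\ge E\Phi(G)=2EM(G,1).$$
The left side of (22) is $nI+\mathsf I_\beta(X_1)+\mathsf I_\beta(X_2)-2I(X_1X_2;Y_1)$. The same argument applies to receiver 2, and by (3) the average of the two left sides is $d$. This proves (18).

**Passing to the limit.** By (5) with $\lambda=1$, (18) and Lemma 1b),
$$\liminf_{S\to\infty}L\,\big(I-\Sigma(S)\big)\ge\frac{2EM(G,1)-2}{\ell\delta}\ge\frac{E[G_1^2;|G_1|\le\eta]}{\delta(1+\eta)}-\frac3{\ell\delta}.$$
Let $\ell\to\infty$, then $\delta\to0$, then $\eta\to0$. The right side tends to $V$. ∎

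**Remark.** The encoders in both theorems have period $n$. Storing the phase in the state makes them time-invariant with a fixed initial state, and multiplies $S$ by at most $n^2$. Both theorems therefore also hold for time-invariant trellises.

## V. Conclusions

For the BPSK GIFC with positive gains, trellis inputs approach the capacity region with polynomially many states exactly when the interference is strictly very strong. In every other case, a corner point requires a number of states exponential in $1/\varepsilon$. For the symmetric channel with strictly strong but not very strong interference, reaching the sum capacity within $\varepsilon$ takes $\exp((V+o(1))/\varepsilon)$ states, and convolutional coset codes attain this constant. We have not determined the exponent in Theorem 1a). When the interference is not strong, our upper bound in Theorem 1b) concerns the corner point and not the whole region.

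## References

[1] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, Tsahkadsor, 1971.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] L. Lin, X. Ma, X. Huang and B. Bai, "An information-spectrum approach to the capacity region of general interference channel," arXiv:1201.6465.

[5] X. Ma, L. Lin, C. Liang, X. Huang and B. Bai, "An information-spectrum approach to the capacity region of the interference channel," arXiv:1310.1536.

[6] J. Chen and P. H. Siegel, "Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

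[7] A. Dytso, D. Tuninetti and N. Devroye, "Interference as noise: Friend or foe?" arXiv:1506.02597.

[8] "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[9] R. Bustin, H. V. Poor and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

[10] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231.

[13] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352.

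[14] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] R. M. Łochowski, "Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: Their characteristics and applications," *Stochastic Process. Appl.*, vol. 121, 2011.

[16] O. Collin, "On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field," arXiv:2403.19626; see also arXiv:2511.18912.

[17] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[18] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

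[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
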